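# A Single Robust Test for All Planted Subgraphs, Nearly Optimal among Monotone Semidefinite Tests with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph $\Gamma$ is planted in an Erdős–Rényi graph, and an adversary then deletes any non-planted edges it likes. Elimelech and Huleihel studied the statistical limits of detecting $\Gamma$ in this model and gave a semidefinite program, tuned to $\Gamma$, that tolerates the adversary. They left the computational limits open.

We determine these limits, at the level of exponents, for monotone semidefinite tests with an inverse-polynomial margin. One explicit test is optimal for all planted subgraphs at once. It measures, through a sum-of-squares relaxation, how far the observation is from having a quasirandom supergraph, and it does not know $\Gamma$. Suppose that $\Gamma$ has at most $n$ vertices and that some polynomial-size test in the class robustly detects it among $n^{1+\varepsilon}$ vertices. Then our test robustly detects it among $n$ vertices, in polynomial time and with asymptotically the same margin. The edge probabilities may depend on $n$. For fixed edge probabilities, we deduce that every $\Gamma$ with at most $n^{1-\varepsilon}$ vertices and maximum density $\mu$ requires size or inverse margin $n^{\Omega(\log n/\log(2+\mu))}$, and that unbalanced bicliques attain this bound. Robustness therefore has a superpolynomial price within this class. The results use no unproved hypothesis.

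## 1 Introduction

Suppose that a copy of a graph $\Gamma$ is placed at random in $\mathcal G(n,q)$, with its edges present with probability $p>q$. For fixed $p$ and $q$, efficient detection appears to be governed by two numbers. Counting edges or inspecting the largest degree succeeds when $|e(\Gamma)|\vee d_{\max}^2(\Gamma)\ge n^{1+\varepsilon}$, and low-degree polynomials fail when this quantity is at most $n^{1-\varepsilon}$ [EH25a, YZZ24].

Both tests break down against the monotone adversary of [FK00], who may delete non-planted edges. Elimelech and Huleihel [EH25b] studied this model for arbitrary $\Gamma$. They related statistical feasibility to the maximum density $\mu(\Gamma)$. They also gave a semidefinite program (SDP) that succeeds when some $\Gamma'\subseteq\Gamma$ has $|e(\Gamma')|/\|\Gamma'\|_\star\ge C\sqrt n$, where $\|\cdot\|_\star$ is the nuclear norm. They asked whether the classical computational thresholds survive the adversary, and what can be done when $\Gamma$ is unknown or the edge probabilities vary with $n$.

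The nuclear norm is only one way to relax the set of copies of $\Gamma$. One might expect each $\Gamma$ to have its own best relaxation. This leads to our question.

> *Which planted subgraphs can a small semidefinite program detect robustly, and must the program be designed for the subgraph?*

**Main contributions.** We consider every test that thresholds the value of an SDP in which the graph enters only through the objective, with coefficients in $[0,1]$. The feasible region may depend on $\Gamma$ in any way. The *cost* of a test bounds both its size and the inverse of the margin by which it separates the hypotheses (Definitions 1 and 2).

- *A universal test.* We define a statistic $U_{n,D}$ in this class, of size $n^{O(D)}$, that depends on neither $\Gamma$ nor $p$. Any graph on $n$ vertices that a polynomial-cost test detects among $n^{1+\varepsilon}$ vertices is detected among $n$ vertices by $U_{n,D}$, for a constant $D$ (Theorem 2 and Corollary 1). This holds for all edge probabilities.

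- *The computational threshold.* For every sequence of planted graphs, the exponent of the largest ambient size that allows detection at polynomial cost is determined by evaluating $U_{n,D}$ on the planted edges alone (Corollary 2).

- *The price of robustness.* For fixed $p,q$ and $|v(\Gamma)|\le n^{1-\varepsilon}$, polynomial cost requires $\mu(\Gamma)\ge n^{\Omega(1)}$, however many edges $\Gamma$ has (Theorem 3). So, within this class, the classical thresholds do not survive. Unbalanced bicliques show that our cost bound is tight up to a constant in the exponent (Theorem 4).

These are statements about a class of convex programs. We do not prove hardness for all polynomial-time algorithms.

**Related work.** The closest precedent is the theorem of Lee, Raghavendra and Steurer [LRS15] that sum-of-squares is optimal among polynomial-size SDP relaxations of constraint satisfaction problems. Exponential worst-case SDP lower bounds were recently obtained for matching [Ope26] and for constraint satisfaction [KL26]. Our proof follows the outline of [LRS15]: factorize a slack matrix, then use matrix entropy and a random restriction to reach a low-degree sum of squares. We prove the version we need from scratch, and its peeling scheme is modeled on [GLM+16, KMR17]. In our setting the null instance is random, the restriction may cost only a factor $n^\varepsilon$, and the resulting program must not depend on the alternative.

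On random instances, lower bounds are known for general linear relaxations of constraint satisfaction problems [BR20] and for sum-of-squares relaxations of planted clique [BHK+16]. The latter hierarchy is related to spectral methods in [HKP+17]. Recovery of arbitrary subgraphs, including the semi-random case, is studied in [Hul26].

Our test combines two existing ideas. Searching for a well-behaved uncorrupted data set by sum-of-squares comes from robust statistics [HL18, KSS18]. Constraining subgraph counts comes from quasirandomness [CGW89] and the local statistics hierarchy [BMR21]. That hierarchy fits a specified planted model, whereas ours fits only the null. Monotone linear programs were studied as a model of computation in [OP19], and the slack matrix that we factorize appears in [Hru20].

**Notation.** A graph on $V$ is identified with its edge set and with its indicator vector in $\Omega_V=\{0,1\}^{\binom V2}$. For an edge set $\alpha$, $v(\alpha)$ is the set of vertices it touches. We write $\mu(\Gamma)=\max_{\emptyset\neq H\subseteq\Gamma}|e(H)|/|v(H)|$, and $\mathcal S_F$ for the set of copies of $F$ in the complete graph on $[n]$. For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm. The law of $\mathcal G(V,q)$ is $\mathbb Q$, and $\|f\|_s=(\mathbb E_{\mathbb Q}|f|^s)^{1/s}$. Logarithms are natural unless a base is shown.

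Section 2 defines the model and the class of tests, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 lists open problems.

## 2 Problem Setup and Preliminaries

Let $0<q<p\le1$, and let $\Gamma$ be a nonempty graph with no isolated vertices and at most $n$ vertices. All three may depend on $n$. We use the model of [EH25b].

- Under $\mathcal H_0$, a graph is drawn from $\mathcal G(n,q)$. The adversary may delete any edges.
- Under $\mathcal H_1$, a uniform copy of $\Gamma$ is chosen. Its edges appear with probability $p$ and all other edges with probability $q$, independently. The adversary may delete any edges outside the copy.

**Definition 1.** A *monotone semidefinite statistic of size $r$* on $n$ vertices is a function
$$T(G)=\sup_{(Z,z)\in\mathcal K}\{\langle Z,G\rangle-z\},$$
where $\mathcal K\subseteq[0,1]^{\binom{[n]}2}\times\mathbb R$ is a nonempty affine image of $\{Y\in\mathcal L:Y\succeq0\}$, and $\mathcal L$ is an affine space of symmetric $r\times r$ matrices.

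The set $\mathcal K$ need not be symmetric, efficiently constructible, or a relaxation of the copies of $\Gamma$. Thresholds are absorbed into $z$. After rescaling, the count, degree, scan and nuclear norm statistics of [EH25b] all have this form.

**Definition 2.** The statistic $T$ *robustly detects $\Gamma$ with margin $\gamma>0$* if
$$\sup_{\mathsf{Adv}_0}\mathbb P_{\mathcal H_0}[T>0]+\sup_{\mathsf{Adv}_1}\mathbb P_{\mathcal H_1}[T<\gamma]\to0 .$$
For $a\ge1$, it does so *at cost $n^a$* if its size is at most $n^a$ and $\gamma\ge n^{-a}$.

Changing one edge changes $T$ by at most one. Hence thresholding at $\gamma/2$ also tolerates fewer than $\gamma/2$ arbitrary edge flips.

Let $\Gamma_p$ keep each edge of $\Gamma$ independently with probability $p$, and let $\phi$ be a uniform injection into the ambient vertex set. Since $T$ is nondecreasing, the worst adversary deletes nothing under $\mathcal H_0$ and everything it can under $\mathcal H_1$. So robust detection with margin $\gamma$ is equivalent to
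$$\mathbb Q[T\le0]\to1\qquad\text{and}\qquad\mathbb P[T(\phi\Gamma_p)\ge\gamma]\to1. \tag{1}$$

The functions $\chi_\alpha(X)=\prod_{e\in\alpha}(X_e-q)/\sqrt{q(1-q)}$ form an orthonormal basis of $L^2(\mathbb Q)$. For a scalar or matrix-valued $f=\sum_\alpha\hat f(\alpha)\chi_\alpha$, let $\Pi_jf$ be the sum of the terms with $|v(\alpha)|=j$. Define $\Pi_{\le j}$ and $\Pi_{>j}$ likewise. We say that $f$ has *order* at most $j$ if $\Pi_{>j}f=0$. Equivalently, $f$ is a sum of functions that each depend only on the edges among some $j$ vertices. The order of a product is at most the sum of the orders.

For a vertex set $J$, let $f_J$ be the conditional expectation of $f$ given the edges inside $J$. It keeps exactly the terms with $v(\alpha)\subseteq J$.

## 3 Main Results

### 3.1 The universal test

Fix integers $n\ge3$ and $D\ge2$, and put $\kappa=2^D\log n$. Let $\mathcal P_D$ be the space of real functions on $\Omega_{[n]}$ of order at most $D$. Let $\mathcal P_D^2$ be the span of products of two such functions.

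Let $\mathcal F_D$ be the set of isomorphism types of nonempty edge sets $\beta\cup\beta'$ on $[n]$ with $|v(\beta)|,|v(\beta')|\le D$. Then $\mathcal P^2_D$ is spanned by $1$ and the $\chi_\alpha$ of these types. For $F\in\mathcal F_D$, the normalized signed count is
$$\sigma_F=|\mathcal S_F|^{-1/2}\sum_{\alpha\in\mathcal S_F}\chi_\alpha .$$
Under $\mathbb Q$ these counts are centered and orthonormal.

Let $\mathcal Q_{n,D}$ be the set of linear maps $\tilde{\mathbb E}:\mathcal P_D^2\to\mathbb R$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\ \ (f\in\mathcal P_D),\qquad |\tilde{\mathbb E}\sigma_F|\le\kappa^{|v(F)|}\ \ (F\in\mathcal F_D). \tag{2}$$
These are the pseudo-expectations over graphs $X$ whose signed counts are not much larger than those of a random graph. Our statistic is
$$U_{n,D}(G)=\min_{\tilde{\mathbb E}\in\mathcal Q_{n,D}}\ \sum_{e\in G}\tilde{\mathbb E}[1-X_e]. \tag{3}$$
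It is a relaxation of the number of edges that must be removed from $G$ before it fits inside such an $X$.

**Theorem 1.** *Let $q\in(0,1)$ and $2\le D\le\log n$. Then $U_{n,D}$ is an isomorphism-invariant monotone semidefinite statistic of size $n^{O(D)}$. It can be computed to accuracy $\xi$ in time polynomial in $n^D$ and $\log\frac1{\xi q(1-q)}$. With probability at least $1-(\log n)^{-4}$, it vanishes on $G\sim\mathcal G(n,q)$ and on all subgraphs of $G$.*

### 3.2 Optimality

Our main theorem compares $U_{n,D}$ with an arbitrary statistic, one graph at a time. We have not optimized the constants.

**Theorem 2.** *Let $q\in(0,1)$, $N>n\ge3$ and $D\ge2$, and put $\delta=(n/N)^{1/10^4}$. Assume that*
$$2^D\log n\le\delta^{-1}\qquad\text{and}\qquad rN\le\delta^{-D}. \tag{4}$$
*Let $T$ be a monotone semidefinite statistic of size $r$ on $N$ vertices, with $\rho:=\mathbb Q[T\le0]>0$. Let $H$ be any graph on $[n]$, and let $\phi:[n]\to[N]$ be a uniform injection. Then, with probability at least $1-\delta$,*
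$$U_{n,D}(H)\ \ge\ (\rho-\delta)\max\{T(\phi H),0\}-\delta^{2D}.$$

**Corollary 1 (Universality).** *Fix $\varepsilon\in(0,1)$. Let $n^{1+\varepsilon}\le N\le n^2$, let $1\le a\le10^{-9}\varepsilon^2\log n$, and put $D=\lceil4\cdot10^4a/\varepsilon\rceil$. Let $p,q$ and $\Gamma$ be arbitrary, with $|v(\Gamma)|\le n$. Suppose that some monotone semidefinite statistic robustly detects $\Gamma$ among $N$ vertices at cost $N^a$, with margin $\gamma\ge N^{-a}$. Then $U_{n,D}$ robustly detects $\Gamma$ among $n$ vertices with margin $(1-o(1))\gamma$.*

This margin exceeds $n^{-D}$. So the single test $\mathbb 1\{U_{n,D}>n^{-D}/2\}$ has vanishing risk for every such $\Gamma$ and $p$.

**Corollary 2 (The threshold exponent).** *Let $\Gamma$ have $k\to\infty$ vertices, and let $p,q$ depend on $k$ arbitrarily. Let $\beta^\star$ be the supremum of those $\beta>1$ for which some monotone semidefinite statistic robustly detects $\Gamma$ among $\lfloor k^\beta\rfloor$ vertices at polynomial cost. Then, with the convention $\sup\emptyset=1$,*
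$$\beta^\star=\sup\Big\{\beta>1:\ \text{for some fixed }D,\ \ \mathbb P\big[U_{n,D}(\Gamma_p)\ge n^{-D}\big]\to1,\ \text{ where }n=\lfloor k^\beta\rfloor\Big\}.$$

For $p=1$ the criterion involves only the number $U_{n,D}(\Gamma)$.

### 3.3 Computational limits

**Lower bounds.** By Corollary 1, a lower bound against the whole class needs only a quasirandom supergraph of $\Gamma$. Two constructions give the following.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1)$. Suppose that a monotone semidefinite statistic robustly detects $\Gamma$ among $N$ vertices at cost $N^a$. Then, for all large $N$:*

1. *If $|v(\Gamma)|\le N^{1-\varepsilon}$, then $a\ge c_0\varepsilon^2\log N/\log(4\mu(\Gamma)/q)$.*
2. *If $|v(\Gamma)|\le N^{1/2-\varepsilon}$, then $a\ge c_0\varepsilon^2\log N/\log(2/q)$.*

**Upper bounds.** The dependence on $\mu(\Gamma)$ in the first bound is of the right order.

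**Theorem 4.** *Fix $0<q<p\le1$ and $\varepsilon\in(0,1/2)$. Let $\log^2n\le s\le t$, with $t\ge n^{1/2+\varepsilon}$ and $s+t\le n$. For some $D=O(\varepsilon^{-1}\log n/\log s)$, the statistic $U_{n,D}$ robustly detects $K_{s,t}$ with margin $(p-q-o(1))st$.*

In the following examples $p$ and $q$ are fixed.

**Example 1 (The nuclear norm condition).** Suppose that some $\Gamma'\subseteq\Gamma$ has $|e(\Gamma')|/\|\Gamma'\|_\star\ge n^{1/2+\varepsilon}$. On $\lceil n^{1+\varepsilon}\rceil$ vertices, the program of [EH25b, Theorem 4] has polynomial size and margin $(p-q-o(1))|e(\Gamma')|$. By Corollary 1, $U_{n,D}$ detects $\Gamma$ for a constant $D$. It does not have to find $\Gamma'$, a search for which [EH25b] gives only a heuristic.

**Example 2 (Complete bipartite graphs).** Let $\log^2n\le s\le t\le n^{1-\varepsilon}$. Since $\mu(K_{s,t})\le s$, the least cost of robustly detecting $K_{s,t}$ is
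$$n^{\Theta(\log n/\log s)}\ \text{ if }t\ge n^{1/2+\varepsilon},\qquad\quad n^{\Omega(\log n)}\ \text{ if }t\le n^{1/2-\varepsilon}.$$
For instance, $s=n^{0.01}$ and $t=n^{0.51}$ can be handled in polynomial time. The nuclear norm condition would require $st\ge Cn$.

**Example 3 (The price of robustness).** Take $s=\lceil\log^2n\rceil$ and $t=\lceil n^{0.9}\rceil$. Without the adversary, the degree test detects $K_{s,t}$. With the adversary, detection remains statistically possible, by [EH25b, Theorem 3]. Its cost, however, is $n^{\Theta(\log n/\log\log n)}$.

## 4 Proofs of Lower Bounds

### 4.1 Proof of Theorem 2

The proof uses four lemmas. The first turns a statistic into a matrix factorization.

**Lemma 1.** *Let $T$ and $\rho$ be as in Theorem 2, with $N\ge6$. There are a function $g:\Omega_{[N]}\to\{0,1\}$ with $\mathbb E_{\mathbb Q}g\ge\rho-1/N$, and a matrix function $0\preceq A\preceq I_m$ on $\Omega_{[N]}$ with $m\le(rN)^3$, with the following property. For every graph $S$ and every $0<\gamma<T(S)$, there is $Y\succeq0$ with $\operatorname{Tr}Y\le(rN)^4$ and*
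$$\sum_{e\in S}(1-G_e)-\gamma g(G)=\operatorname{Tr}(A(G)Y)\qquad\text{for all }G. \tag{5}$$

The second is the main step. On a random vertex subset, any such $A$ is very close to a square of low order.

**Lemma 2.** *Let $0\preceq A\preceq I_m$ on $\Omega_{[N]}$. Let $n,d,L$ be positive integers with $n\le N/2$ and $4L\le N$. There is a random triple $(J,M,B)$ in which $J$ is a uniform $n$-subset of $[N]$, and $M$ and $B\succeq0$ are matrix functions on $\Omega_J$, such that $A_J=MM^\top+B$ and*
$$\mathbb E\operatorname{Tr}B\le2m\,2^{-L},\qquad \mathbb E|\Pi_{>d}M|^2\le2m\Big(\frac{136L^3n}{N}\Big)^{d+1}.$$
*The expectations are over the triple and the graph. The matrix $M$ may be rectangular.*

The third says that a quasirandom pseudo-expectation, placed at random, cannot magnify a small function by much. For a bijection $\phi:[n]\to J$ and a function $f$ on $\Omega_J$, write $\tilde{\mathbb E}_\phi f=\tilde{\mathbb E}[f(\phi X)]$.

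**Lemma 3.** *Let $\tilde{\mathbb E}\in\mathcal Q_{n,D}$, let $\phi:[n]\to J$ be a uniform bijection, and let $f$ be vector-valued of order at most $j\le D$. Then*
$$\mathbb E_\phi|\tilde{\mathbb E}_\phi f|^2\le\mathbb E_\phi\tilde{\mathbb E}_\phi|f|^2\le\kappa^{4j}\|f\|_4^2 .$$

The fourth replaces hypercontractivity, whose constants would depend on $q$. It is a standard consequence of complex interpolation and is proved in Appendix A.

**Lemma 4.** *For $2\le s\le16$ and vector-valued $f$, we have $\|\Pi_jf\|_s\le e^{16j}\|f\|_s$. Hence $\Pi_{\le j}$ and $\Pi_{>j}$ have norm at most $e^{17j}$ on $L^s$ when $j\ge1$.*

We first deduce the theorem.

*Proof of Theorem 2.* Put $K=N/n=\delta^{-10^4}$, $d=\lfloor D/2\rfloor$ and $L=\lceil D\log_2K\rceil$. By (4), we have $4\le\kappa\le\delta^{-1}$ and $K\ge2^{10^4D}$. Thus $L\le(\log_2K)^2$ and $136L^3\le\sqrt K$.

Take $g$ and $A$ from Lemma 1, and $(J,M,B)$ from Lemma 2. Write $M_0=\Pi_{\le d}M$ and $M_1=\Pi_{>d}M$. With $\eta=2K^{-D/4}\le1$,
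$$\mathbb E\operatorname{Tr}B\le m\eta,\qquad\mathbb E|M_1|^2\le m\eta. \tag{6}$$
Given the triple, let $\phi:[n]\to J$ be a uniform bijection. Then $\phi$ is a uniform injection into $[N]$. Let $\tilde{\mathbb E}$ attain the minimum in (3) for $H$.

*The basic inequality.* Suppose that $0<\gamma<T(\phi H)$, and use (5) with $S=\phi H$. Take the conditional expectation given the edges inside $J$, and then apply $\Pi_{\le D}$. The sum over $S$ is unchanged, because it has order two and $S$ lies inside $J$. Also, $M_0M_0^\top$ has order at most $D$. Therefore, with $\Delta=A_J-M_0M_0^\top$,
$$\sum_{e\in S}(1-G_e)-\gamma\,\Pi_{\le D}g_J=|Y^{1/2}M_0|^2+\operatorname{Tr}\big((\Pi_{\le D}\Delta)Y\big).$$
The first term on the right is a sum of squares of functions of order at most $d$. Applying $\tilde{\mathbb E}_\phi$ gives
$$U_{n,D}(H)\ge\gamma\,(\mathbb E_{\mathbb Q}g-\xi_1)-\xi_2, \tag{7}$$
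where
$$\xi_1=\sum_{j=1}^D|\tilde{\mathbb E}_\phi\Pi_jg_J|,\qquad\xi_2=(rN)^4\,|\tilde{\mathbb E}_\phi\Pi_{\le D}\Delta| .$$
Neither error depends on $\gamma$. In the rest of the proof, norms are taken over both the triple and the graph. Lemmas 3 and 4 are applied conditionally on the triple.

*The first error.* A fixed set of $j$ vertices lies in $J$ with probability at most $K^{-j}$, so $\|\Pi_jg_J\|_2^2\le K^{-j}$. By Cauchy–Schwarz and Lemma 4,
$$\|\Pi_jg_J\|_4^4\le\|\Pi_jg_J\|_2\,\|\Pi_jg_J\|_6^3\le K^{-j/2}e^{48j}.$$
Lemma 3 and $e^{12}\le\kappa^9$ now give
$$\mathbb E\xi_1\le\sum_{j\ge1}(\kappa^{11}K^{-1/8})^j\le\delta^{100}.$$

*The second error.* We have $\Delta=B+MM_1^\top+M_1M^\top-M_1M_1^\top$ and $MM^\top\preceq I_m$. Hence
$$|\Delta|\le|B|+2|M_1|+|M_1|^2.$$
Since $|B|^2\le\operatorname{Tr}B\le m$, (6) gives $\|B\|_4\le\sqrt m\,\eta^{1/4}$. Since $|M|\le\sqrt m$, (6) and Lemma 4 give
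$$\|M_1\|_8^8\le\|M_1\|_2\,\|M_1\|_{14}^7\le(m\eta)^{1/2}(e^{17d}\sqrt m)^7 .$$
Thus $\|M_1\|_8\le\sqrt m\,e^{15d}\eta^{1/16}$, and so $\|\Delta\|_4\le4m\,e^{15D}\eta^{1/16}$. By Lemmas 3 and 4, the bound $e^{32}\le\kappa^{24}$, and (4),
$$\mathbb E\xi_2\le8(rN)^7(e^{32}\kappa^2)^DK^{-D/64}\le(rN)^7\kappa^{27D}K^{-D/64}\le\delta^{-34D}\delta^{156D}\le\delta^{100D}.$$

By Markov's inequality, with probability at least $1-\delta$ we have $\xi_1\le\delta^2$ and $\xi_2\le\delta^{2D}$. On this event,
$$\mathbb E_{\mathbb Q}g-\xi_1\ge\rho-1/N-\delta^2\ge\rho-\delta.$$
Letting $\gamma\uparrow T(\phi H)$ in (7) proves the claim when $T(\phi H)>0$. Otherwise the claim holds because $U_{n,D}\ge0$. ∎

### 4.2 Proofs of Lemmas 1–3

*Proof of Lemma 1.* We begin with the usual duality argument [GPT13]. Restrict the feasible matrices in Definition 1 to the sum of their ranges, so that one of them is positive definite. Let $\mathcal E=\{G:T(G)\le0\}$. For $G\in\mathcal E$, the affine function $z-\langle Z,G\rangle$ is nonnegative on $\mathcal K$. By strong duality, there is $A_1(G)\succeq0$ of dimension at most $r+1$ such that
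$$z-\langle Z,G\rangle=\operatorname{Tr}(A_1(G)Y_1)\qquad\text{for all }(Z,z)\in\mathcal K.$$
Here $Y_1=Y_0\oplus1$, where $Y_0$ is a feasible matrix that maps to $(Z,z)$. Set $A_1=0$ outside $\mathcal E$.

Let $\bar A=\mathbb E_{\mathbb Q}A_1$. Replace $A_1$ by $\bar A^{-1/2}A_1\bar A^{-1/2}$ and $Y_1$ by $\bar A^{1/2}Y_1\bar A^{1/2}$, taking inverses on the range of $\bar A$. The pairing is unchanged, and now
$$\mathbb E_{\mathbb Q}\operatorname{Tr}A_1\le r+1,\qquad\operatorname{Tr}Y_1=\mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal E}(z-\langle Z,G\rangle)\big]\le z .$$
Let $g$ be the indicator of $\mathcal E\cap\{\operatorname{Tr}A_1\le N(r+1)\}$. By Markov's inequality, $\mathbb E_{\mathbb Q}g\ge\rho-1/N$.

Given $S$ and $\gamma$, choose $(Z,z)\in\mathcal K$ with $\zeta:=\langle Z,S\rangle-z-\gamma\ge0$. Since $\mathcal E$ is nonempty, $z\ge0$. Hence $z,\zeta\le\binom N2$. For every $G$,
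$$\sum_{e\in S}(1-G_e)-\gamma=(z-\langle Z,G\rangle)+\zeta+\sum_{e\in S}(1-Z_e)(1-G_e)+\sum_{e\notin S}Z_eG_e .$$
So (5) holds for the block-diagonal matrices
$$A=\frac{gA_1}{N(r+1)}\oplus g\oplus\bigoplus_e\operatorname{diag}\big(g(1-G_e),\ gG_e,\ (1-g)(1-G_e)\big),$$
$$Y=N(r+1)Y_1\oplus\zeta\oplus\bigoplus_e\operatorname{diag}\big(S_e(1-Z_e),\ (1-S_e)Z_e,\ S_e\big).$$
The matrix $A$ does not depend on $S$ or $\gamma$. Its dimension is at most $r+2+3\binom N2\le(rN)^3$. Finally, $\operatorname{Tr}Y\le(N(r+1)+4)\binom N2\le(rN)^4$. ∎

*Proof of Lemma 2.* Delete the vertices of $[N]$ in a uniformly random order, and let $J$ consist of the last $n$. As vertices are deleted, we repeatedly split off a part of $A$ that will have low order on $J$. Each split halves the expected mass of what remains.

Put $\ell=\lfloor N/(4L)\rfloor\ge N/(8L)$ and $W=16L^2$. For a matrix function $0\preceq B\preceq I_m$, define its mass and its entropy by
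$$\nu(B)=\tfrac1m\mathbb E_{\mathbb Q}\operatorname{Tr}B,\qquad\Phi(B)=\tfrac1m\mathbb E_{\mathbb Q}\operatorname{Tr}(B\log B).$$
Conditional expectations preserve $\nu$. By Jensen's inequality, $\nu\log\nu\le\Phi\le0$.

*Step 1: entropy controls order.* Let $B$ be defined on $\Omega_V$, let $u\in V$, and put $B'=B_{V\setminus\{u\}}$. Pointwise, $\ker B'\subseteq\ker B$. Let $(x_i,\mathbf x_i)$ and $(y_j,\mathbf y_j)$ be orthonormal eigenpairs of $B$ and $B'$. Sum the scalar inequality
$$x_i\log(x_i/y_j)-x_i+y_j\ge(\sqrt{x_i}-\sqrt{y_j})^2$$
with weights $\langle\mathbf x_i,\mathbf y_j\rangle^2$. This gives
$$\operatorname{Tr}(B\log B-B\log B'-B+B')\ge|\sqrt B-\sqrt{B'}|^2 .$$
Now take expectations. Since $\sqrt{B'}$ does not depend on the edges at $u$,
$$m\big(\Phi(B)-\Phi(B')\big)\ge\sum_{\alpha:\,u\in v(\alpha)}\big|\widehat{\sqrt B}(\alpha)\big|^2. \tag{8}$$

*Step 2: one round.* We maintain a remainder $B$ on the current vertex set, starting from $B=A$. There are at most $L$ rounds. A round is performed only if $\nu=\nu(B)>2^{-L}$. Expectations in this step are conditional on the history before the round.

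If the next $\ell$ vertices were deleted one at a time, the entropy of the conditional expectation of $B$ would fall by at most $\nu\log(1/\nu)\le\nu L$. So there is an $i\in\{0,\dots,\ell-1\}$, determined by the history, for which the expected fall at deletion $i+1$ is at most $\nu L/\ell$. Delete $i$ vertices, call the remaining set $V$, and put $R=\sqrt{B_V}$. Averaging (8) over $u\in V$ gives
$$\mathbb E\sum_\alpha|v(\alpha)|\,|\hat R(\alpha)|^2\le Nm\nu L/\ell\le8L^2m\nu. \tag{9}$$

Next delete the set $\Lambda$ of the following $\ell$ vertices, and put $V'=V\setminus\Lambda$. By Parseval's identity in the deleted edges,
$$B_{V'}=\sum_{\beta\subseteq\binom V2\setminus\binom{V'}2}R_\beta R_\beta^\top,\qquad R_\beta=\sum_{\alpha\subseteq\binom{V'}2}\hat R(\alpha\cup\beta)\chi_\alpha .$$
Call $\beta$ *light* if $|v(\beta)\cap\Lambda|\le W$. Set the light terms aside, and let the sum of the other terms be the new remainder. It lies between $0$ and $B_{V'}\preceq I_m$. It involves only coefficients of $R$ that touch more than $W$ vertices. So by (9), its expected mass is at most $8L^2\nu/W=\nu/2$.

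*Step 3: the remainder.* The rounds delete at most $2\ell L\le N/2$ vertices, so they never reach $J$. Let $\nu_t$ be the mass after $t$ rounds, kept constant once the process stops. The sequence $\nu_t$ is nonincreasing, and Step 2 gives
$$\mathbb E\big[\nu_t\mathbb 1\{\nu_t>2^{-L}\}\big]\le2^{-t}. \tag{10}$$
Hence $\mathbb E\nu_L\le2\cdot2^{-L}$. The function $B$ of the lemma is the conditional expectation of the last remainder given the edges inside $J$.

*Step 4: the light terms.* Fix a round. By Parseval's identity again, the conditional expectation of its light terms given the edges inside $J$ is $\sum_\beta M_\beta M_\beta^\top$, where
$$M_\beta=\sum_{\alpha\subseteq\binom J2}\hat R(\alpha\cup\beta)\chi_\alpha ,$$
and $\beta$ ranges over the subsets of $\binom V2\setminus\binom J2$ with $|v(\beta)\cap\Lambda|\le W$. Let $M$ consist of all these blocks, from all rounds, placed side by side. Then $A_J=MM^\top+B$.

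A coefficient $\hat R(\omega)$ contributes to $\Pi_{>d}M$ only if
$$|v(\omega)\cap\Lambda|\le W\qquad\text{and}\qquad|v(\omega)\cap J|\ge d+1. \tag{11}$$
Condition on the history up to the definition of $R$, and on the set $\Lambda\cup J$. Then $J$ is a uniform $n$-subset of $\Lambda\cup J$. Mark $W+d+1$ elements of $v(\omega)\cap(\Lambda\cup J)$, or all of them if there are fewer. In both cases, (11) forces at least $d+1$ marked elements into $J$. So (11) has probability at most
$$\binom{W+d+1}{d+1}\Big(\frac n\ell\Big)^{d+1}\le\Big(\frac{(W+1)n}{\ell}\Big)^{d+1}\le\Big(\frac{136L^3n}N\Big)^{d+1}.$$
In a round that starts with mass $\nu$, we have $\sum_\omega|\hat R(\omega)|^2=m\nu$. By (10), the starting masses of the performed rounds have expected sum at most $2$. This proves the bound on $\Pi_{>d}M$. ∎

*Proof of Lemma 3.* The first inequality follows from $\tilde{\mathbb E}_\phi|f-\tilde{\mathbb E}_\phi f|^2\ge0$. For the second, identify $J$ with $[n]$. The function $h=|f|^2$ lies in $\mathcal P_D^2$ and has order at most $2j$. Averaging over $\phi$ projects it onto the invariant functions, so
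$$\mathbb E_\phi\tilde{\mathbb E}_\phi h=\hat h(\emptyset)+\sum_{F\in\mathcal F_D:\,|v(F)|\le2j}\mathbb E_{\mathbb Q}[h\sigma_F]\;\tilde{\mathbb E}\sigma_F .$$
There are at most $2^{\binom v2}\le2^{vD}\le\kappa^v$ types with $v\le2D$ vertices. By Cauchy–Schwarz, Bessel's inequality and (2), the right side is at most
$$\|h\|_2\Big(\sum_{v=0}^{2j}\kappa^{3v}\Big)^{1/2}\le\kappa^{4j}\|f\|_4^2 .\qquad∎$$

### 4.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We have $\delta^{-1}\ge n^{\varepsilon/10^4}$ and $D\le(\varepsilon\log n)/(2\cdot10^4)$. So the first condition in (4) holds for large $n$. The second holds because $\delta^{-D}\ge n^{4a}\ge N^{2a}\ge rN$.

By (1), $\rho\to1$, and $T(\phi\Gamma_p)\ge\gamma$ with probability $1-o(1)$. Apply Theorem 2 to each realization of $\Gamma_p$. With probability $1-o(1)$,
$$U_{n,D}(\Gamma_p)\ge(1-o(1))\gamma-N^{-4a}=(1-o(1))\gamma .$$
Together with Theorem 1, this verifies (1) for $U_{n,D}$. ∎

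*Proof of Corollary 2.* If $\beta$ belongs to the set on the right, then $U_{n,D}$ has polynomial cost by Theorem 1 and (1). So $\beta\le\beta^\star$. Conversely, suppose that $\beta$ allows polynomial cost. For every $\beta'$ with $\max\{1,\beta/2\}<\beta'<\beta$, apply Corollary 1 with $N=\lfloor k^\beta\rfloor$ and $n=\lfloor k^{\beta'}\rfloor$. It shows that $\beta'$ belongs to the set on the right. ∎

### 4.4 Proof of Theorem 3

**Proposition 1.** *Let $\Gamma$ have $k\le n$ vertices.*

1. *Put $\theta=(4\mu(\Gamma)/q)^{-2D}$. If $n\theta\ge2k$, then $U_{n,D}(\Gamma)\le n^2e^{-n\theta/8}$.*
2. *If $kq^{-D/2}\le\sqrt n$, then $U_{n,D}(\Gamma)=0$.*

*Proof of Theorem 3.* Let $\Theta=4\mu(\Gamma)/q$ in the first case and $\Theta=2/q$ in the second, so that $\Theta\ge2$. Take $c_0=10^{-11}$, and suppose that $a<c_0\varepsilon^2\log N/\log\Theta$ along a subsequence.

Put $n=\lfloor N^{1-\varepsilon/2}\rfloor$. Corollary 1 applies with $\varepsilon/2$ in place of $\varepsilon$. Its level satisfies $D\le10^5a/\varepsilon$, and so $\Theta^{2D}\le N^{\varepsilon/4}$. By that corollary and monotonicity,
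$$U_{n,D}(\Gamma)\ge N^{-a}/2\ge e^{-O(\log^2N)}.$$
In the first case, $n\theta\ge\frac12N^{1-3\varepsilon/4}\ge2k$, so Proposition 1 gives $U_{n,D}(\Gamma)\le e^{-\Omega(N^{1/4})}$. In the second case, $kq^{-D/2}\le N^{1/2-\varepsilon+\varepsilon/16}\le\sqrt n$, so $U_{n,D}(\Gamma)=0$. Both are contradictions. ∎

*Proof of Proposition 1.* *Part 1.* We hide $\Gamma$ in a random graph with bounded independence. That such graphs can contain unexpected subgraphs is known from [AN08].

Every subgraph of $\Gamma$ has a vertex of degree at most $2\mu(\Gamma)$. So we can order the vertices of $\Gamma$ so that each has at most $2\mu(\Gamma)$ earlier neighbors. Let $\mathbb F$ be a finite field with $2\mu(\Gamma)/q\le|\mathbb F|\le4\mu(\Gamma)/q$.

Build a graph $X$ on $[n]$ one vertex at a time, embedding $\Gamma$ as we go. When vertex $w$ arrives, draw a fresh uniform polynomial $P_w$ over $\mathbb F$ of degree less than $2D$. Let $x$ be the first vertex of $\Gamma$ that is not yet embedded. Assign distinct points of $\mathbb F$ to the images of the earlier neighbors of $x$. Then proceed as follows.

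- Join $w$ to each such image at whose point $P_w$ vanishes.
- Join $w$ to each other such image independently with probability $q'$, where $|\mathbb F|^{-1}+(1-|\mathbb F|^{-1})q'=q$.
- Join $w$ to every remaining earlier vertex independently with probability $q$.
- If $P_w=0$, map $x$ to $w$.

Once $\Gamma$ is fully embedded, all further edges are independent with probability $q$.

Given the past, the edges from $w$ to earlier vertices are $2D$-wise independent with mean $q$. Let $\alpha\ne\emptyset$ have at most $2D$ vertices. Conditioning on everything before its last vertex shows that $\mathbb E\chi_\alpha(X)=0$. Hence $\mathbb E\sigma_F(X)=0$ for all $F\in\mathcal F_D$.

The events $P_w=0$ are independent, and each has probability at least $\theta$. By Chernoff's bound, the embedding is completed except with probability at most $e^{-n\theta/8}$. When it is completed, relabel $X$ so that it contains the given copy of $\Gamma$. Relabeling changes no $\sigma_F$. So expectation under the resulting law belongs to $\mathcal Q_{n,D}$, and its objective value in (3) is at most $n^2e^{-n\theta/8}$.

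*Part 2.* Let $X$ be the union of $\mathcal G(n,q)$ and the complete graph on $v(\Gamma)$. Let $F\in\mathcal F_D$ have $v$ vertices, and hence at most $vD$ edges. At most a fraction $(k/n)^v$ of its copies lie inside $v(\Gamma)$. Each of these has $0\le\mathbb E\chi_\alpha\le q^{-vD/2}$, and the other copies have mean zero. Since $|\mathcal S_F|\le n^v$,
$$|\mathbb E\sigma_F|\le(kq^{-D/2}/\sqrt n)^v\le1.$$
So this law is feasible, and its objective value is zero. ∎

## 5 Proofs of Upper Bounds

### 5.1 Proof of Theorem 1

Invariance is clear from the definition. For $|v(\beta)|\le D$, put $X_\beta=\prod_{e\in\beta}X_e$. Both $X_\beta$ and $1-X_\beta$ equal their own squares. So every $\tilde{\mathbb E}\in\mathcal Q_{n,D}$ has $\tilde{\mathbb E}X_\beta\in[0,1]$, and $|\tilde{\mathbb E}X_\beta X_{\beta'}|\le1$ by Cauchy–Schwarz. Thus $\mathcal Q_{n,D}$ is compact. The point $\mathbb E_{\mathbb Q}$ is strictly feasible: its moment matrix in the basis $\chi_\alpha$ is the identity, and all its signed counts vanish.

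By the minimax theorem,
$$U_{n,D}(G)=\min_{\tilde{\mathbb E}}\ \max_{0\le Z\le1}\langle Z,G-\tilde{\mathbb E}X\rangle=\max_{0\le Z\le1}\{\langle Z,G\rangle-h(Z)\},$$
where $h(Z)=\max_{\tilde{\mathbb E}}\langle Z,\tilde{\mathbb E}X\rangle$. By strong duality, $z\ge h(Z)$ holds exactly when $z-\langle Z,X\rangle$ is a sum of squares from $\mathcal P_D$ plus a nonnegative combination of the functions $\kappa^{|v(F)|}\pm\sigma_F$. This describes $\mathcal K=\{(Z,z):0\le Z\le1,\ z\ge h(Z)\}$ with size at most
$$\dim\mathcal P_D+2|\mathcal F_D|+n^2\le n^D2^{D^2}+2^{2D^2+1}+n^2=n^{O(D)}.$$

In monomial coordinates, $\mathcal Q_{n,D}$ has all coordinates in $[-1,1]$. Within the hyperplane $\tilde{\mathbb E}1=1$, it contains a ball of radius $(q(1-q)/n)^{O(D^2)}$ around $\mathbb E_{\mathbb Q}$. The ellipsoid method therefore gives the stated running time.

Finally, by Chebyshev's inequality, $G\sim\mathcal G(n,q)$ violates some bound $|\sigma_F(G)|\le\kappa^{|v(F)|}$ with probability at most
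$$\sum_{v\ge2}2^{vD}\kappa^{-2v}\le(\log n)^{-4}.$$
If it violates none, then evaluation at $G$ belongs to $\mathcal Q_{n,D}$. This functional has objective value zero for every subgraph of $G$. ∎

### 5.2 Proof of Theorem 4

We show that every $\tilde{\mathbb E}\in\mathcal Q_{n,D}$ satisfies
$$\sum_{i\in S,\,u\in S'}\tilde{\mathbb E}X_{iu}\le(q+o(1))st \tag{12}$$
for all disjoint sets $S,S'$ of sizes $s,t$. Then $U_{n,D}(H)\ge|e(H)|-(q+o(1))st$ for every $H\subseteq K_{s,t}$. The theorem follows from Theorem 1, (1) and the concentration of $|e(\Gamma_p)|$. The argument uses products of rows of the adjacency matrix, an idea from [BKS23, BBKS24].

By averaging over subsets of $S$, we may assume $s\le\sqrt n$. This changes $\log s$ by at most a constant factor. Let $\ell$ be the least power of two with $\ell\ge2\log n/\log s$. Let $b$ be the least power of two with $b\ge8\ell/\varepsilon$, and put $D=2b$. Let $\lambda=\max|\chi_e|$, a constant. Since $D=o(\log n)$, both $\kappa$ and $(1+\lambda)^{2\ell}$ are $n^{o(1)}$.

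We use the following consequence of repeated Cauchy–Schwarz: if $h$ is a power of two and $f,f^2,f^4,\dots,f^h\in\mathcal P_D$, then $(\tilde{\mathbb E}f)^{2h}\le\tilde{\mathbb E}f^{2h}$.

*Codegrees.* For $I\subseteq[n]$ with $1\le|I|\le2\ell$, put
$$y_I=\sum_{u\notin I}\prod_{i\in I}\chi_{iu}.$$
Under $\mathbb Q$, this is a sum of independent centered terms bounded by $\lambda^{2\ell}$. By Hoeffding's inequality, $\|y_I\|_{4b}\le n^{1/2+o(1)}$.

The function $y_I^b$ has order at most $2\ell+b\le D$. By Lemma 3, the average of $\tilde{\mathbb E}y_{I'}^{2b}$ over sets $I'$ of size $|I|$ is at most $\kappa^{4D}\|y_I\|_{4b}^{2b}$. There are at most $n^{2\ell}$ such sets, and each term is nonnegative. Therefore
$$|\tilde{\mathbb E}y_I|\le n^{\ell/b}\kappa^4\|y_I\|_{4b}\le n^{1/2+\varepsilon/8+o(1)}. \tag{13}$$

A nonnegative function of the edges among $D$ vertices is the square of an element of $\mathcal P_D$. So each summand of $y_I$ has pseudo-expectation at most $\lambda^{2\ell}$ in absolute value. Hence (13) remains true if the at most $\sqrt n$ summands with $u\in S$ are omitted.

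*Degrees into $S$.* For $u\notin S$, put $w_u=\frac1s\sum_{i\in S}\chi_{iu}$, and expand
$$w_u^{2\ell}=\sum_{I\subseteq S,\,|I|\le2\ell}c_I\prod_{i\in I}\chi_{iu}.$$
The coefficients do not depend on $u$. Since $\chi_e^2=1\pm(\lambda-\lambda^{-1})\chi_e$, we have $\sum_I|c_I|\le(1+\lambda)^{2\ell}$. Since $\ell=o(\sqrt s)$, Hoeffding's inequality gives
$$c_\emptyset=\mathbb E_{\mathbb Q}w_u^{2\ell}\le\big(O(\ell/s)\big)^\ell\le s^{-\ell/2}\le1/n.$$
Summing over $u$ and using (13), for large $n$,
$$\sum_{u\in S'}(\tilde{\mathbb E}w_u)^{2\ell}\le\sum_{u\notin S}\tilde{\mathbb E}w_u^{2\ell}\le n^{1/2+\varepsilon/2}\le t\,n^{-\varepsilon/2}.$$
By the power mean inequality,
$$\frac1t\sum_{u\in S'}\tilde{\mathbb E}w_u\le n^{-\varepsilon/(4\ell)}\le s^{-\varepsilon/16}=o(1).$$
This is (12). ∎

## 6 Conclusion and Outlook

Among monotone semidefinite tests of polynomial cost, knowing the planted subgraph does not improve the threshold exponent for robust detection. One program, built from the null model alone, attains that exponent for every subgraph. Several questions remain.

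1. *Removing the margin.* Our results do not cover polynomial-size programs that separate the hypotheses only by an exponentially small amount. Does universality extend to them?
2. *The loss in ambient size.* For polynomial cost, Theorem 2 allows $N/n=e^{O(\sqrt{\log n})}$ at level $D=O(\sqrt{\log n})$. How small can the loss be?
3. *True supergraphs.* Corollary 2 is stated through an SDP value, while the certificates in Proposition 1 are true distributions. If true distributions always sufficed, the criterion would become combinatorial.
4. *General algorithms.* Is there a planted subgraph for which some polynomial-time robust test beats the exponent $\beta^\star$?

## A Proof of Lemma 4

The argument is the one in [Pis82]. We use the following case of Stein's interpolation theorem [Ste56]. Let $R_w$, for $0\le\operatorname{Re}w\le1$, be a bounded analytic family of operators on the functions on a finite probability space. Suppose that $R_w$ is a contraction on $L^\infty$ when $\operatorname{Re}w=0$, and on $L^2$ when $\operatorname{Re}w=1$. Then $R_{2/s}$ is a contraction on $L^s$ for every $s\ge2$.

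Put $P_z=\sum_je^{-jz}\Pi_j$. For $\operatorname{Re}z\ge0$, this is a contraction on $L^2$. For real $z\ge0$, we have $P_zf=\mathbb E_Vf_V$, where $V$ contains each vertex independently with probability $e^{-z}$. So in this case $P_z$ is also a contraction on $L^\infty$.

Apply the theorem to $R_w=P_{t\exp(\pm i\pi w/2)}$, for each $t>0$. It shows that $P_z$ is a contraction on $L^s$ when $\arg z=\pm\pi/s$. Composing with $P_{t'}$ for real $t'\ge0$ extends this to the sector $|\arg z|\le\pi/s$. For $s\le16$, this sector contains $16+iy$ whenever $|y|\le\pi$. Since
$$e^{-16j}\Pi_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ijy}P_{16+iy}\,dy,$$
we obtain $\|\Pi_jf\|_s\le e^{16j}\|f\|_s$ for scalar $f$.

For vector-valued $f$, apply this bound to $\langle\xi,f\rangle$, raise it to the power $s$, and average over a standard Gaussian vector $\xi$. The bounds on $\Pi_{\le j}$ and $\Pi_{>j}$ follow from $1+\sum_{i=0}^je^{16i}\le e^{17j}$ for $j\ge1$. ∎
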